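\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{The proper scoring rules for an arbitrary censoring design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For any censoring design on a finite sample space, we find all the scoring rules that are proper under independent censoring of unknown distribution. No smoothness or locality is assumed. The bounded rules are built entirely from the hazards of the ``risk sets'' of the design, and a bounded strictly proper rule exists just when these hazards determine the likelihood. A combinatorial condition decides when the log score is the only proper rule. That is the case, for continuous data too, under interval censoring, double censoring and non-monotone missingness.
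\end{abstract}

\section{Censored data}

An outcome $T\sim P$ and a censoring variable $C\sim\Pi$ are independent, with values in finite sets $\T$ and $\C$. We observe $Y=f(T,C)$. We call $f$ a \emph{censoring design} if each of its values $y$ satisfies
\begin{equation}\label{eq:tile}
 f^{-1}(y)=A_y\times B_y
\end{equation}
for some $A_y\subseteq\T$, $B_y\subseteq\C$. Then $\Pr(Y=y)=P(A_y)\Pi(B_y)$, so the censoring is non-informative whatever $\Pi$ may be. Right, double, interval and multivariate censoring all have this form. We call the sets \eqref{eq:tile} \emph{tiles}, and call a subset of $\T\times\C$ \emph{observable} if it is a union of tiles.

Forecasts are distributions $P,Q$ on $\T$ with positive mass functions $p,q$. A scoring rule is any real-valued function $S(y,Q)$. Put
\[
 S_c(P,Q):=\sum_t p_t\,S\{f(t,c),Q\},\qquad H_c(p):=S_c(P,P).
\]
We call $S$ \emph{proper} if, for every $P$ and $\Pi$, the expected score $\E_{C\sim\Pi}S_C(P,Q)$ is least at $Q=P$. Equivalently, $S_c(P,Q)\geq H_c(p)$ for every $c$. It is \emph{strictly proper} if also, for $\Pi$ of full support, every minimiser has $Q(A_y)=P(A_y)$ for all $y$.

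We extend the entropies $H_c$ to $U:=(0,\infty)^\T$ so as to be homogeneous, which will mean of degree $1$ unless another degree is stated. We extend $S(y,\cdot)$ with degree $0$. Write $p(A):=\sum_{t\in A}p_t$ and $\partial_t:=\partial/\partial p_t$.

The log score $-\log Q(A_y)$ is proper for every design. For right censoring, Dawid \cite{dawid} obtains a further proper rule from each concave function of the hazard. We ask what takes the place of his rules in a general design.

\section{The general form of a proper rule}

A \emph{risk set} consists of $s\geq2$ disjoint non-empty sets $A_1,\dots,A_s\subseteq\T$, with union $A$, and a non-empty $B\subseteq\C$, such that every $A_j\times B$ is observable. Its \emph{hazards} are the ratios $P(A_j)/P(A)$. Under right censoring, $A_1=\{u\}$, $A_2=\{t>u\}$, $B=\{c\geq u\}$ gives the usual hazard at $u$.

Unbounded rules need a wider notion. A \emph{frame} of order $r\geq0$ consists of $s\geq1$ disjoint non-empty sets $A_1,\dots,A_s\subseteq\T$, with union $A$, and a non-empty set $O\subseteq\C\times(\T\setminus A)^r$, subject to the following condition. Write the points of $A_j\times O$ as $(t_0,c,t_1,\dots,t_r)$. Then, for every $j$ and every $i\in\{0,\dots,r\}$, fixing all the $t_l$ with $l\neq i$ must leave an observable set of pairs $(t_i,c)$. The \emph{weight} of the frame is the polynomial
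\[
 w_c(p):=\sum_{(t_1,\dots,t_r):\,(c,t_1,\dots,t_r)\in O}p_{t_1}\cdots p_{t_r}.
\]
A risk set is thus a frame with $r=0$ and $s\geq2$, and has weight $\one(c\in B)$.

Call $\phi:(0,\infty)^s\to\mathbb R$ \emph{admissible} for the frame if
\begin{itemize}
\item for $s\geq2$, it is locally Lipschitz and homogeneous of degree $1-r$;
\item for $s=1$, it is a multiple of $u\log u$, $\log u$ or $u^{1-r}$, according as $r=0$, $r=1$ or $r\geq2$.
\end{itemize}

\begin{theorem}\label{thm:all}
Every censoring design has a finite list of frames with the following property. Functions $(H_c)$ on $U$ are the entropies of a proper scoring rule if and only if each is concave and homogeneous, and
\begin{equation}\label{eq:form}
 H_c(p)=\sum_t p_t\,k\{f(t,c)\}+\sum_{\rm frames}w_c(p)\,\phi\{p(A_1),\dots,p(A_s)\}
\end{equation}
for some function $k$ and one admissible $\phi$ for each frame in the list. Wherever $H_c$ is differentiable, the rule is $S\{f(t,c),Q\}=\partial_tH_c(q)$.

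The proper rules span a space of infinite dimension if and only if the design has a risk set.
\end{theorem}

\begin{theorem}\label{thm:bounded}
If $S$ is proper and bounded, then \eqref{eq:form} holds with the sum taken over risk sets, and each $\phi$ Lipschitz. Thus, for almost all $Q$,
\[
 S(y,Q)=k(y)+\sum_{\rm risk\ sets}\ \sum_{j=1}^s
 \one(A_y\times B_y\subseteq A_j\times B)\,
 (\partial_j\phi)\Big\{\frac{Q(A_1)}{Q(A)},\dots,\frac{Q(A_s)}{Q(A)}\Big\}.
\]
A bounded strictly proper rule exists if and only if the hazards of $P$ determine every $P(A_y)$.
\end{theorem}

Call a design \emph{irreducible} if it has at least three tiles, and its only non-empty observable product sets $A\times B$ are the tiles and $\T\times\C$. Call it \emph{set-valued} if the $A_y$ are distinct proper subsets of $\T$, so that the data consist only of a set known to contain $T$.

\begin{theorem}\label{thm:log}
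For an irreducible design, every proper rule has the form
\begin{equation}\label{eq:log}
 S(y,Q)=k(y)-\kappa\log Q(A_y),\qquad\kappa\geq0.
\end{equation}
Conversely, a set-valued design whose proper rules all have this form is irreducible.
\end{theorem}

\section{Fixed censoring}\label{sec:fixed}

We prove Theorem~\ref{thm:all} by comparing the entropies at different fixed values of $C$.

\subsection{The entropy equations}\label{sec:equations}

Let $S$ be proper. Then $H_c(p)=\min_q\sum_tp_tS\{f(t,c),q\}$ is concave, hence locally Lipschitz and almost everywhere differentiable, and $S\{f(\cdot,c),q\}$ is a supergradient at $q$. So $\partial_tH_c(q)=S\{f(t,c),q\}$ at points of differentiability, and, almost everywhere,
\begin{equation}\label{eq:exchange}
 \partial_tH_c=\partial_{t'}H_{c'}\qquad\mbox{whenever }f(t,c)=f(t',c').
\end{equation}

Each term of \eqref{eq:form} satisfies \eqref{eq:exchange}. Indeed
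\[
 \partial_t(w_c\phi)=\sum_j\one(t\in A_j)\,w_c\,\partial_j\phi+\phi\,\partial_tw_c .
\]
The frame condition with $i=0$ makes $\one(t\in A_j)w_c$ depend on $(t,c)$ only through $f(t,c)$. The condition with $i\geq1$ does the same for $\partial_tw_c$.

Now suppose that concave homogeneous functions $H_c$ have the form \eqref{eq:form}. Given $q$, choose points tending to $q$ at which all the $H_c$ are differentiable and \eqref{eq:exchange} holds. Along a subsequence the gradients converge. Define $S\{f(t,c),Q\}$ as the limit of $\partial_tH_c$, which is unambiguous by \eqref{eq:exchange}. This gives a supergradient of each $H_c$ at $q$. By homogeneity $S_c(P,Q)\geq H_c(p)$, with equality at $P=Q$. So $S$ is proper, with the given entropies.

For the converse we must solve \eqref{eq:exchange}. By a \emph{solution} we shall mean a family $H=(H_c)$ of locally Lipschitz functions satisfying \eqref{eq:exchange}, each of which is a homogeneous function plus finitely many terms $\ell(p)\log p(A)$ with $\ell$ linear. The solutions form a vector space containing the terms of \eqref{eq:form} and the entropies of all proper rules. Derivatives $\partial^\alpha$, $\alpha\in\N^\T$, are taken in the sense of generalised functions. For $|\alpha|\geq2$, $\partial^\alpha H_c$ is homogeneous of degree $1-|\alpha|$.

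For a set $\V$ of solutions, put
\[
 Z:=\{(c,\alpha):\partial^\alpha H_c=0\mbox{ for all }H\in\V\}.
\]
This set is closed under increasing $\alpha$. By Dickson's lemma (an up-closed subset of $\N^d$ has finitely many minimal elements), there is no infinite strictly increasing sequence of such sets. Our plan is to enlarge $Z$ by subtracting from each $H\in\V$ a term belonging to one fixed frame.

\subsection{Finding a frame}\label{sec:find}

Write $\partial_A:=\prod_{t\in A}\partial_t$. For non-empty $A\subseteq\T$, $c\in\C$, and $\beta\in\N^\T$ vanishing on $A$, call $(A,c,\beta)$ \emph{live} if, for every $M$, some $H\in\V$ has $\partial^\beta\partial_A^MH_c\neq0$.

If nothing is live, a power of each $\partial_t$ annihilates each $H_c$, which is therefore a polynomial. Its second derivatives have degree $-1$, so vanish. Also $H_c(\lambda p)\to0$ as $\lambda\downarrow0$. Hence $H_c$ is linear, and by \eqref{eq:exchange} it equals $\sum_tp_tk\{f(t,c)\}$ for some $k$.

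Otherwise fix a set $A$ of greatest size among live triples. We need two consequences of this choice.

\begin{enumerate}
\item[(i)] \emph{Only finitely many $(A,c,\beta)$ are live.} If not, then for some $c$ some coordinate $\beta_t$ is unbounded, and $(A\cup\{t\},c,0)$ is live.
\item[(ii)] \emph{If $(A,c,\beta)$ is live, $t\in A$ and $f(t',c)=f(t,c)$, then $t'\in A$.} For \eqref{eq:exchange} gives $\partial_{t'}^M\partial_A^MH_c=\partial_t^M\partial_A^MH_c$, which is non-zero for some $H$. So $t'\notin A$ would make $(A\cup\{t'\},c,0)$ live.
\end{enumerate}

By (i), choose a live $(A,c^0,\beta^0)$ with $r:=|\beta^0|$ greatest. Then choose $N\geq2$ such that
\begin{equation}\label{eq:kill}
 \partial^\beta\partial_A^NH_c=0
\end{equation}
for all $H\in\V$, all $c$, and all $\beta$ vanishing on $A$ with $|\beta|=r+1$. Put $g_H:=\partial^{\beta^0}\partial_A^NH_{c^0}$ and
\[
 O:=\{(c,t_1,\dots,t_r)\in\C\times(\T\setminus A)^r:
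 \partial_{t_1}\cdots\partial_{t_r}\partial_A^NH_c=g_H\mbox{ for all }H\in\V\}.
\]
Divide $A$ into classes $A_1,\dots,A_s$, putting $t$ and $t'$ together when $\partial_tg_H=\partial_{t'}g_H$ for all $H\in\V$. The set $O$ is non-empty and symmetric in $t_1,\dots,t_r$. Each of its points gives a live triple $(A,c,\beta)$, where $\beta$ counts the $t_i$.

We check that this is a frame. Take $(t_0,c,t_1,\dots,t_r)\in A_j\times O$, and suppose $f(t_i,c)=f(t',c')$. By \eqref{eq:tile}, $f(t',c)$ and $f(t_i,c')$ have this same value. We must show that replacing $(t_i,c)$ by $(t',c')$ leaves us in $A_j\times O$.

If $i=0$, then $t'\in A$ by (ii). From $\partial_{t'}H_c=\partial_{t_0}H_c$ we get $\partial_{t'}g_H=\partial_{t_0}g_H$, so $t'\in A_j$. From $\partial_{t_0}H_{c'}=\partial_{t_0}H_c$ we get $\partial_A^NH_{c'}=\partial_A^NH_c$, so $(c',t_1,\dots,t_r)\in O$.

If $i\geq1$, then $t'\notin A$, since otherwise (ii) would give $t_i\in A$. The new point then satisfies the equation defining $O$, by \eqref{eq:exchange}.

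\subsection{Removing its term}\label{sec:remove}

Fix $H\in\V$. By \eqref{eq:kill}, $\partial_tg_H=0$ for $t\notin A$, and the derivatives of $g_H$ agree within each $A_j$. Hence $g_H=\gamma(u)$ for a generalised function $\gamma$ of $u=(p(A_1),\dots,p(A_s))$. With $n_j:=N|A_j|$, it is homogeneous of degree $1-r-|n|$.

\begin{lemma}
There is an admissible $\phi$ with $r!\,\partial^n\phi=\gamma$.
\end{lemma}

\begin{proof}
If $s=1$, then $\gamma$ is a multiple of $u^{1-r-n}$. Since $n\geq2$, the $n$th derivative of the listed function is a non-zero multiple of this power.

Let $s\geq2$. Use coordinates $(u,z)$ on $U$, where $z$ comprises the ratios $p_t/u_j$ for all but one $t$ in each $A_j$, and $p_t/u_1$ for $t\notin A$. In these coordinates $U$ is a product. For $t\notin A$, $\partial_t$ differentiates in $z$ only. For $t\in A_j$ it is $\partial/\partial u_j$ plus an operator differentiating in $z$ only. Each $\partial_t$ lowers the degree in $u$ by one. Consequently, for any $F$,
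\[
 \partial^{\beta^0}\partial_A^NF=\sum_{m\leq n}\sum_\nu\partial_u^m\partial_z^\nu(b_{m\nu}F),
\]
a finite sum in which $b_{m\nu}(u,z)$ is smooth, and homogeneous in $u$ of degree $|m|-|n|-r$.

Apply this to the homogeneous part of $H_{c^0}$, and integrate in $z$ against a smooth compactly supported function of integral $1$. We obtain $\gamma=\sum_{m\leq n}\partial^mh_m$, where $h_m(u)$ is locally Lipschitz and homogeneous of degree $1-r-|n|+|m|$. Here the logarithmic part of $H_{c^0}$ contributes a smooth homogeneous function, which we include in $h_0$.

For each $j$ choose $l\neq j$, and let $I_jh$ be the integral of $h$ in its $j$th argument from $u_l$ to $u_j$. Then $\partial_jI_jh=h$. Also $I_j$ preserves the local Lipschitz property and raises the degree by one. Take
$\phi=\sum_mI_1^{n_1-m_1}\cdots I_s^{n_s-m_s}h_m/r!$.
\end{proof}

Put $H'_c:=w_c(p)\phi(u)$. By the symmetry of $O$ we have $\partial^{\beta^0}w_{c^0}=r!$, so that
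\begin{equation}\label{eq:new}
 \partial^{\beta^0}\partial_A^N(H_{c^0}-H'_{c^0})=0.
\end{equation}
On the other hand, suppose $\partial^\alpha H'_c\neq0$. Then outside $A$ we have $\alpha\leq\beta$ for some monomial $p^\beta$ of $w_c$. Since $(A,c,\beta)$ is live, $(c,\alpha)\notin Z$.

Thus replacing every $H\in\V$ by its $H-H'$ keeps all the members of $Z$, and by \eqref{eq:new} adds a new one. Start with $\V$ the set of all solutions, and repeat. After finitely many steps nothing is live, and only linear functions remain. This proves \eqref{eq:form}, with a list of frames depending only on the design.

It remains to prove the last assertion of Theorem~\ref{thm:all}. For any frame, let $B$ be the projection of $O$ on $\C$. Each $A_j\times B$ is a union of observable sets, so is observable. If there is no risk set, every frame therefore has $s=1$. Then \eqref{eq:form} has finitely many parameters, and, being smooth, determines $S$ everywhere. If there is a risk set, every concave $\psi$ on $(0,1)$ gives a proper rule, with entropies
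\begin{equation}\label{eq:psi}
 H_c(p)=\one(c\in B)\,p(A)\,\psi\{p(A_1)/p(A)\}.
\end{equation}
These span a space of infinite dimension. \qed

\section{Bounded scoring rules}\label{sec:bounded}

We now prove Theorem~\ref{thm:bounded}. Let $\D$ be the linear span of the concave, homogeneous, Lipschitz functions on $[0,\infty)^\T$. The entropies of a bounded proper rule extend to members of $\D$. We run the argument of \S\ref{sec:fixed} for a single solution $H$ with all $H_c\in\D$. It suffices to show that each frame found is a risk set, and that $H'_c$ can be chosen in $\D$.

First, $r=0$. Since $H_{c^0}$ is Lipschitz, any mollification of $\partial_A^NH_{c^0}$ is bounded on a translate of $U$. By \eqref{eq:kill} it is a polynomial in the variables outside $A$, so it is constant in them. Thus $\partial_t\partial_A^NH_{c^0}=0$ for $t\notin A$, which forces $\beta^0=0$. So $O$ is a subset $B$ of $\C$.

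For $F\in\D$, and $e_t$ the $t$th unit vector, define
\[
 M_tF(p):=\lim_{h\to\infty}\{F(p+he_t)-F(he_t)\}.
\]
For concave $F$ the expression in braces is bounded and, by superadditivity, non-decreasing in $h$. Its limit is concave, homogeneous and Lipschitz. So $M_t$ maps $\D$ linearly into itself. Further, $\partial_tM_tF$ is constant, and each $M_{t'}$ preserves the property of having constant $t$th derivative. Take the factors in any fixed order, and put
\[
 G:=\prod_{t\in A}(1-M_t)\,H_{c^0}\in\D.
\]
Since $N\geq2$, we have $\partial_A^NG=\partial_A^NH_{c^0}=g_H$.

We claim that $G$ is a function of $u$ alone. Take $v,v'\in[0,\infty)^\T$ with $v(A_j)=v'(A_j)$ for all $j$, and write $\delta F(p):=F(p+v)-F(p+v')$. Then $\delta H_{c^0}$ is bounded, and $\partial_A^N\delta H_{c^0}=0$ because $g_H=\gamma(u)$. If $\tau_t$ denotes translation by $h_te_t$, where $h_t>0$, it follows that
\[
 \prod_{t\in A}(1-\tau_t)^N\,\delta H_{c^0}=0.
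\]
By continuity this holds on the closed orthant. A bounded sequence with vanishing $N$th differences is constant, so we may reduce the exponents $N$ to $1$, one at a time. Now $\tau_t\delta F\to\delta M_tF$ pointwise as $h_t\to\infty$. Taking these limits in turn gives $\delta G=0$. At $p=0$ this says $G(v)=G(v')$, as claimed.

So $G=\phi(u)$, with $\phi$ homogeneous and Lipschitz. If $s=1$ then $G$ would be linear and $g_H=0$, contrary to liveness. Hence we have a risk set, and can use $H'_c=\one(c\in B)G$ in \S\ref{sec:remove}. This proves the representation. The formula for $S$ follows on differentiating.

If the hazards determine every $P(A_y)$, score each risk set containing the observation by the Brier score for its $s$ hazards, and add. The result is bounded and strictly proper.

Conversely, let $S$ be bounded and proper, let $P$ and $P'$ have the same hazards, and put $Q=(P+P')/2$. For each risk set the vectors $(P(A_j))$ and $(P'(A_j))$ are proportional. By the representation, $H_c(q)=\{H_c(p)+H_c(p')\}/2$. But also $H_c(q)=\{S_c(P,Q)+S_c(P',Q)\}/2$. Therefore
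\begin{equation}\label{eq:tie}
 S_c(P,Q)=H_c(p),\qquad S_c(P',Q)=H_c(p')\qquad\mbox{for all }c.
\end{equation}
If $S$ is strictly proper, this gives $P(A_y)=P'(A_y)$ for all $y$. \qed

\section{Uniqueness of the log score}

To prove Theorem~\ref{thm:log}, let the design be irreducible. It has no risk set. For $A\times B$ would have to be $\T\times\C$, and then $A_1\times B$ and $(A\setminus A_1)\times B$ would be the only tiles. So every frame has $s=1$.

Suppose a frame has $r\geq1$, and let $B$ be the projection of $O$ on $\C$. Since $A\neq\T$, the observable set $A\times B$ is a tile. Each non-empty set $A\times\{c:(c,t_1,\dots,t_r)\in O\}$ is an observable subset of this tile, so equals it. Hence $O=B\times O'$ for some $O'$. The frame condition with $i=1$ now gives a non-empty observable set $A'\times B$ with $A'\cap A=\emptyset$. This yields a risk set, which is impossible.

The only frames are therefore the tiles and $\T\times\C$. Differentiating \eqref{eq:form}, and absorbing constants into $k$, we get
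\[
 S(y,q)=k(y)-\kappa_y\log q(A_y)+\kappa\log q(\T)\qquad(q\in U).
\]
Since $S$ has degree $0$, $\kappa_y=\kappa$. Propriety gives $\kappa\geq0$.

Conversely, suppose a set-valued design is not irreducible. If it has only two tiles, they form a risk set, and \eqref{eq:psi} supplies rules not of the form \eqref{eq:log}. Otherwise some observable $A\times B$ contains at least two tiles, but not all. The rule
\[
 S(y,Q)=-\one(A_y\times B_y\subseteq A\times B)\,\log\{Q(A_y)/Q(A)\}
\]
is proper, being for each $c\in B$ a log score conditional on $T\in A$. It vanishes identically for some $y$ and is non-constant for another, so is not of the form \eqref{eq:log}. \qed

\subsection{Estimation of a functional}

Suppose a loss $L(y,a)$ has, for each $P$, a unique Bayes act $a_P$ that is the same for all $\Pi$ of full support. By continuity in $\Pi$, $S(y,Q):=L(y,a_Q)$ is proper. If $L$ is bounded, \eqref{eq:tie} shows that $a_P$ is a function of the hazards of $P$.

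If the design is irreducible we can say more, even for unbounded $L$. Either $\kappa=0$ in \eqref{eq:log}, and $a_P$ is constant, or $\kappa>0$, and $a_P$ determines every $P(A_y)$. So no loss can elicit a non-trivial summary that falls short of the whole likelihood.

\section{Examples}

\subsection{Right censoring in any dimension}

Let $T\in\{1,\dots,d\}^m$ be censored coordinatewise by $C\in\{0,\dots,d-1\}^m$, with $T_i$ seen when $T_i\leq C_i$. For each non-zero $v\in\C$ there is a risk set with $B=\{c\geq v\}$, in which $A=\{t\geq v\}$ is divided according to which $t_i$ equal $v_i$. Its hazards are discrete versions of those of Dabrowska \cite{dab}. They determine the ratios $P(T>v)/P(T>v-e_i)$ for $v_i\geq1$, and hence $P$. So bounded strictly proper rules exist, whatever the dependence among the $C_i$.

Here these risk sets account for the unbounded rules as well. Let $\phi_v$ be the mixed backward difference of $H_c$ at $c=v$, over the coordinates with $v_i\geq1$, so that $H_c=\sum_{v\leq c}\phi_v$. By \eqref{eq:exchange}, $\partial_t\phi_v$ vanishes unless $t\geq v$, and then depends only on which $t_i$ equal $v_i$. Thus $\phi_v$ is a homogeneous function of the $p(A_j)$. For $m=1$ we recover the discrete form of the entropy in \cite{dawid}, with $\psi$ allowed to vary with time.

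\subsection{Interval censoring, double censoring and missing values}\label{sec:irreducible}

Let $C$ be a partition of $\T$ into at least two cells, and let $Y$ be the cell containing $T$. Say that two sets \emph{cross} if they meet and neither contains the other.

\begin{lemma}\label{lem:cross}
Let $|\T|\geq3$. Suppose that $\C$ contains the partition into singletons and, for each possible cell $A'$, the partition $c(A')$ into $A'$ and singletons. If every $A$ with $1<|A|<|\T|$ is crossed by a possible cell, the design is irreducible.
\end{lemma}

\begin{proof}
Let $A\times B$ be observable and contain at least two tiles. One of them has cell $A'\subsetneq A$, so $c(A')\in B$. This partition has a singleton cell inside $A$. Hence $B$ contains the partition into singletons, and therefore every partition with a singleton cell inside $A$. In particular $c(A'')\in B$ for each possible cell $A''\not\supseteq A$, so such a cell lies inside $A$ or is disjoint from it. Thus nothing crosses $A$, and $A=\T$. Every tile now meets $A\times B$, so $B=\C$.
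\end{proof}

For \emph{interval censoring} of $T\in\{1,\dots,d\}$, $d\geq3$, $C$ is any partition into two or more intervals. For \emph{double censoring} it consists of an initial segment, a final segment, and singletons between. In both cases let an uncrossed $A$ have least and greatest elements $a<b$. It must contain $\{1,\dots,b-1\}$ and $\{a+1,\dots,d\}$, so $A=\T$.

For a two-way table, at least $2\times2$, in which \emph{either variable may be missing}, the possible cells are the rows, columns and singletons. An uncrossed $A$ meeting two rows is a union of rows. It then meets every column, so contains every column. The same holds with rows and columns exchanged.

In all three designs, then, \eqref{eq:log} is the only proper rule.

The answer depends on what is recorded. Suppose that under interval censoring we also keep the times of all inspections before the failure. The schedules with first inspection at $v$ then give a risk set, with $A_1=\{t\leq v\}$ and $A_2=\{t>v\}$. So bounded strictly proper rules now exist, although the likelihood for $P$ is unchanged.

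\subsection{A frame of positive order}

Frames of positive order cannot be left out of Theorem~\ref{thm:all}. Consider the design
\[
\begin{array}{c|ccc}
 &t=1&t=2&t=3\\\hline
c=1&y_1&y_2&y_2\\
c=2&y_1&y_3&y_4\\
c=3&y_5&y_3&y_6\\
c=4&y_7&y_7&y_6
\end{array}
\]
Apart from the tiles and the whole table, its non-empty observable products are $\{1\}\times\{1,2,3\}$ and $\{3\}\times\{2,3,4\}$. There is no risk set, so frames of order $0$ yield only linear combinations of logarithms and constants. Now put
\[
 S(y_1,Q)=\frac{q_2+q_3}{q_1},\quad S(y_5,Q)=\frac{q_2}{q_1},\quad
 S(y_i,Q)=\log\frac{q_1}{Q(A_{y_i})}\quad(i=2,3,4),
\]
and $S=0$ otherwise. Each $S_c(P,Q)$ is a sum of terms $p_1\theta-P(A')\log\theta$, with $\theta=Q(A')/q_1$, and each term is least at $Q=P$. So $S$ is proper. It uses the frame of order $1$ with $A=\{1\}$ and $O=\{(c,t):f(t,c)\in\{y_2,y_3,y_4\}\}$.

\section{Application to continuous data}

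Consider the following designs.
\begin{enumerate}
\item[(a)] For $c=(a,b)$, $0<a\leq b<\infty$, the observation is whichever of the intervals $(0,a]$, $(a,b]$, $(b,\infty)$ contains $T$.
\item[(b)] The same, except that the observation is $T$ itself when $T\in(a,b]$.
\item[(c)] Here $T=(T_1,T_2)$ and $c=(i,I)$, with $I$ an interval, possibly empty. The observation is $(i,T_i)$ if $T_i\in I$, and $T$ otherwise. Each of these mechanisms is missing at random.
\end{enumerate}
Let $\mu$ be a distribution with positive density on $(0,\infty)$, or in case (c) a product of two such. A \emph{step distribution} has a positive $\mu$-density that is constant on the cells of a finite grid. Let $\mathcal P$ be any family of distributions with positive $\mu$-densities that contains all step distributions. Write $L_Q(Y)$ for the likelihood ratio of $Q$ to $\mu$ based on $Y$.

\begin{theorem}
In any of these designs, suppose that, for every $c$ and all $P,Q\in\mathcal P$, $S(Y,Q)$ is $P$-integrable and $\E_PS(Y,Q)\geq\E_PS(Y,P)$. Then there is $\kappa\geq0$ such that, for every $c$ and $Q\in\mathcal P$,
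\begin{equation}\label{eq:cont}
 S(Y,Q)=S(Y,\mu)-\kappa\log L_Q(Y)\qquad\mbox{almost surely.}
\end{equation}
\end{theorem}

\begin{proof}
Fix a grid, with three cells in case (a), at least three in case (b), and at least two on each axis in case (c). Restrict $P$ and $Q$ to its step distributions, and $c$ to the grid (in case (c), take $I$ to be empty or a single grid interval). Replace the score of each exactly observed value by its $\mu$-average over the corresponding grid cell or interval. This leaves expected scores unchanged, and gives a proper rule $\bar S$ for an irreducible design of \S\ref{sec:irreducible}. By Theorem~\ref{thm:log},
\[
 \bar S(A,Q)-\bar S(A,\mu)=-\kappa\log\{Q(A)/\mu(A)\}.
\]
In case (a), taking $Q$ with a single step shows that grids sharing a point have the same $\kappa$. In cases (b) and (c), $\kappa$ is unchanged by refining the grid. So $\kappa$ is a constant. In case (a) this proves \eqref{eq:cont} for $Q$ whose only steps are at $a$ and $b$. In cases (b) and (c) it proves \eqref{eq:cont} for all step distributions, since the two sides have equal averages over arbitrarily fine grids.

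Now fix $c$ and any $Q\in\mathcal P$, and put $D:=S(Y,Q)-S(Y,\mu)$. Let $R$ be a step distribution whose $\mu$-density $\rho$ is a function of $Y$. Propriety, used in both directions, gives
\begin{equation}\label{eq:two}
 \E_RD\geq-\kappa\,\E_R\log\rho,\qquad \E_QD\leq-\kappa\,\E_Q\log\rho .
\end{equation}
By approximation on finer grids and dominated convergence, the first inequality extends to all bounded densities $\rho(Y)$. The second extends to those that are also bounded away from $0$.

If $\kappa=0$, we get $D\geq0$ and $\E_QD\leq0$, so $D=0$. If $\kappa>0$, take $\rho\propto e^{-D/\kappa}\one(|D|\leq n)$ in the first inequality and let $n\to\infty$, to get $\E_\mu e^{-D/\kappa}\leq1$. In the second, take $\rho$ proportional to $L_Q$ clipped to $[1/n,n]$, to get $\E_QD\leq-\kappa\E_Q\log L_Q$. Thus $W:=e^{-D/\kappa}/L_Q$ has $\E_QW\leq1$ and $\E_Q\log W\geq0$. Since $\log W\leq W-1$, with equality only at $1$, we have $W=1$ almost surely.
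\end{proof}

\section*{Comment}

The starting point is the hazard score announced in \cite[\S3.5]{dm} and proved proper in \cite{dawid}. Rindt et al.\ \cite{rindt} show that the right-censored log score is proper and that several popular alternatives are not. The Brier and ranked probability type scores of Yanagisawa \cite{yan} need weights computed from the true distribution. Those of Jonkers et al.\ \cite{jonkers}, who also treat multivariate data, use the value or the distribution of $C$. The classical characterisation of the log score \cite{bern} assumes locality, which is not assumed here.

Condition \eqref{eq:tile} is coarsening at random \cite{hr}, required for every $\Pi$. The use of homogeneous entropies goes back to \cite{mcc,hb}. Cid-Sueiro \cite{cid} characterises propriety for a set of observation mechanisms by a condition on supergradients (see also \cite{fk}). Equation \eqref{eq:exchange} is what that condition becomes in our setting, and Theorem~\ref{thm:all} solves it. The shape of \eqref{eq:form} is suggested by the fundamental principle for equations with constant coefficients \cite{ehr} and by the theory of binomial ideals \cite{es}, though neither is used in the proof. The maximal live triples adapt the standard pairs of \cite{stv}. Tilings by product sets also occur in private computation, where the three-cell interval censoring design is the familiar example of an indecomposable matrix \cite{kush}.

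Theorems~\ref{thm:all}--\ref{thm:log} concern finite spaces, and we have treated continuous data only for designs (a)--(c). In \eqref{eq:form} concavity is required of the sum: we do not assert that the terms can be chosen separately concave.

\end{document}
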